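\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathrm{E}\,}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\title{\bf $D$-Optimal Paired Comparison Designs with Small Support for Second-Order Interactions of Binary Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask how many distinct pairs a $D$-optimal approximate design needs in the linear paired comparison model with $K$ binary attributes, full profiles and all interactions of up to three attributes. At least $p=K(K^2+5)/6$ pairs are necessary, and by general theory $p(p+1)/2$ are enough. We show that $O(p^{4/3})$ pairs suffice for every $K$, and that $O(p\log p)$ suffice for $K=2^m+1$ with $m$ odd. We also prove a conjecture of Nyarko and Schwabe on the optimal comparison depths, with a correction at $K=8$, and show that for $K\geq4$ a fully efficient exact design exists only if $K=4,5,6$ or $8$.
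\end{abstract}

\section{Introduction}
Optimal designs for paired comparisons are commonly found by symmetry. Pairs are grouped by their comparison depth, the number of attributes in which the alternatives differ, and all pairs of one depth get the same weight. For first-order (two factor) interactions such designs are due to \citet{vB} and \citet{GGHS}. \citet{NS} treated second-order (three factor) interactions of $K$ binary attributes. They proved that three depths suffice for $D$-optimality and conjectured that two suffice for $K\geq4$.

These designs have exponentially many pairs, although the model has only $p\sim K^3/6$ parameters. For first-order interactions smaller designs were constructed by \citet{SB} and \citet{GSG}. For second-order interactions \citet{Ny} proposes the invariant designs as a starting point for finding optimal fractions, and \citet{ND} consider exact designs for interactions of up to four attributes. For a design which retains the whole optimal information, however, the best bound we know of is Carath\'eodory's, which is $p(p+1)/2\sim K^6/72$ pairs \citep[Chapter~8]{Pu}.

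Our purpose is to find out how far the support can be reduced with no loss of information, for full profiles and binary attributes. We construct $D$-optimal approximate designs on $O(K^4)$ pairs for every $K$, and on $O(K^3\log K)$ pairs for $K=2^m+1$ with $m$ odd. The latter are within a logarithmic factor of the lower bound $p$. The constructions require the optimal depths, so we first prove the conjecture of \citet{NS}, correcting the depth for $K=8$. We also show that the restriction to approximate designs cannot be dropped: for $K=7$ and $K\geq9$ no exact design of any size is fully efficient.

Section~2 fixes the design problem and Section~3 the model. The results are stated in Section~4 and discussed in Section~5. The longer proofs are collected in the Appendix.

\section{General setting}
An alternative is a vector $\bx\in\{-1,1\}^K$ of effect-coded levels, and the design region $\mathcal X$ consists of all ordered pairs $(\bx,\by)$. A comparison yields the response
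\[
Y(\bx,\by)=(\mathbf f(\bx)-\mathbf f(\by))^\top\boldsymbol\beta+\varepsilon ,
\]
where $\boldsymbol\beta$ has $p$ components and the errors are uncorrelated with equal variances. An approximate design $\xi$ is a probability measure on $\mathcal X$. Its information matrix is
\[
\M(\xi)=\sum_{(\bx,\by)\in\mathcal X}\xi(\bx,\by)\,(\mathbf f(\bx)-\mathbf f(\by))(\mathbf f(\bx)-\mathbf f(\by))^\top ,
\]
and we use the same formula for signed measures. Up to a constant factor this is also the information in the logit choice model at $\boldsymbol\beta=\mathbf 0$.

A design is $D$-optimal if it maximizes $\det\M(\xi)$ among all approximate designs. Since $\log\det$ is strictly concave, all $D$-optimal designs have the same information matrix. An exact design is a finite list of pairs, with repetitions allowed, and corresponds to an approximate design with rational weights. We call it fully efficient if that approximate design is $D$-optimal.

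\section{Model with second-order interactions}
For a set $A$ of attributes write $x_A=\prod_{k\in A}x_k$. The regression functions are the $x_A$ with $1\leq|A|\leq3$. There are $p_r=\binom Kr$ of them with $|A|=r$, and $p=K(K^2+5)/6$ in all. We denote by $N(K)$ the smallest number of pairs in the support of a $D$-optimal design. Each pair contributes rank at most one, so $N(K)\geq p$.

A pair is determined by $\bx$ and its \emph{pattern} $\bs=(x_1y_1,\dots,x_Ky_K)$. Its comparison depth $d$ is the number of negative entries of $\bs$. With expectation taken under $\xi$,
\begin{equation}\label{entry}
\M(\xi)_{A,B}=\E x_C(1-s_A)(1-s_B),\qquad C=A\triangle B .
\end{equation}
In particular the diagonal depends only on the distribution of the pattern.

Let $\bar\xi_d$ be uniform on the pairs of depth $d$, and put $t=K-2d$. By Lemma~1 of \citet{NS}, $\M(\bar\xi_d)$ is diagonal with entry $h_r(d)=2(1-\rho_r)$ for $|A|=r$, where
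\begin{equation}\label{rho}
\rho_1=\frac tK,\qquad \rho_2=\frac{t^2-K}{K(K-1)},\qquad \rho_3=\frac{t^3-(3K-2)t}{K(K-1)(K-2)} .
\end{equation}
A mixture $\bar\xi=\sum_d w_d\bar\xi_d$ has entries $h_r(\bar\xi)=\sum_d w_dh_r(d)$. If these are positive, its variance function is $v(d,\bar\xi)=\sum_rp_rh_r(d)/h_r(\bar\xi)$. By the equivalence theorem of \citet{KW}, $\bar\xi$ is $D$-optimal if and only if $v(d,\bar\xi)\leq p$ for all $d$.

\medskip\noindent
\textbf{Example 1.} Foldover pairs\par
The pairs of depth $K$ are the foldovers $(\bx,-\bx)$. For a design on such pairs, \eqref{entry} equals $4\,\E x_C$ if $|A|$ and $|B|$ are both odd, and zero otherwise. Hence reweighting foldovers can cancel unwanted entries only if they belong to sets of odd size and depend on $A\triangle B$ alone. Both constructions below bring their unwanted entries into this form.

\section{Optimal designs}
We begin with the optimal information matrix.

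\begin{theorem}\label{depth}
For $K\geq4$ let
\[
d^*=\begin{cases}(K-1)/2&\text{for $K$ odd,}\\ K/2&\text{for $K=4,6,8$,}\\ K/2-1&\text{for $K\geq10$ even.}\end{cases}
\]
There is a unique $w^*\in(0,1)$ for which $\xi^*=(1-w^*)\bar\xi_K+w^*\bar\xi_{d^*}$ is $D$-optimal, and $w^*\leq15/K$.
\end{theorem}

\begin{proof}
Let $t^*=K-2d^*\in\{0,1,2\}$, evaluate \eqref{rho} at $t^*$, and put $a_r=1+\rho_r$. In all cases $a_1\geq a_3\geq4/5$. The design $(1-w)\bar\xi_K+w\bar\xi_{d^*}$ has $h_2=2w(1-\rho_2)$ and $h_r=2(2-wa_r)$ for $r=1,3$. The derivative of $\log\det\M$ with respect to $w$ is
\begin{equation}\label{deriv}
v(d^*)-v(K)=\frac{p_2}{w}-\frac{p_1a_1}{2-wa_1}-\frac{p_3a_3}{2-wa_3},
\end{equation}
which decreases strictly from $+\infty$. It is negative at $w=1$: for $t^*=0$ because $p_2<p_1+p_3$, and otherwise because $p_3\geq5p_2/3$ and $a_3/(2-a_3)\geq2/3$. Let $w^*$ be its zero. Then $p_2/w^*\geq2p_3/5$, so $w^*\leq15/(2K-4)\leq15/K$.

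The variance function has mean $p$ under $\xi^*$, so $v(d^*)=v(K)=p$. Put $R=h_3(\xi^*)/h_1(\xi^*)$. By \eqref{rho}, $3h_3(\xi^*)(p-v(d))$ is a monic cubic in $t$ with linear coefficient $-(3K-2-6R)$. It therefore equals
\[
(t+K)(t-t^*)(t-t^\circ),\qquad t^\circ=\frac{(3-t^*)K-2-6R}{K-t^*}.
\]
The admissible values of $t$ satisfy $t\geq-K$ and $t\equiv t^*\pmod 2$. So it suffices to show $|t^\circ-t^*|\leq2$. Note that $0<R\leq(1-\rho_3)/(1-\rho_1)$.

For $t^*=0$ we have $R=1$ and $t^\circ=3-8/K\in[1,2]$. For $t^*=1$ we have $K\geq5$, $R\leq3/2$ and $t^\circ=2-6R/(K-1)\in[-1/4,2]$. For $t^*=2$ we have $K\geq10$, $R\leq4/3$ and $t^\circ=1-6R/(K-2)\in[0,1]$.
\end{proof}

Thus the conjecture of \citet{NS} is true except for the depth $d^*=3$ which they give for $K=8$. In that case the optimum has $d^*=4$, $w^*=14/23$ and $h_1=h_3$. The design in their Table~1 has $h_1<h_3$ and $v(4)/p\approx1.004$.

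The next result limits what any construction can achieve.

\begin{theorem}\label{exact}
For $K\geq4$ a fully efficient exact design exists if and only if $K\in\{4,5,6,8\}$.
\end{theorem}

The reason is that $w^*$ is irrational for all other $K\geq4$. For these $K$ we also get $N(K)>p$, because a $D$-optimal design on $p$ pairs has equal weights.

To reduce the support we use the codes of \citet{Ke} and \citet{DG}. Replacing a full factorial by a code with the same low moments is a classical device \citep[see][]{HSS,Ku}. Let $n=2\lfloor K/2\rfloor$, and let $q=2^m$ be the smallest power of two with $m$ odd and $q\geq n$, so that $q<4K$. Let $\F$ be the field with $q$ elements and $\Tr$ its trace to $\F_2$. Label $n$ of the attributes by a subset $Z\subseteq\F$. If $K$ is odd, label the last one $\infty$. Define
\[
\psi(z)=(-1)^{\Tr(z)},\qquad Q(z)=\sum_{0\leq i<j<m}z^{2^i+2^j}\in\F_2,\qquad G_b(z)=(-1)^{Q(bz)},
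\]
and $G_b(C)=\prod_{z\in C}G_b(z)$. A subset of $\F$ with sum zero is called a \emph{plane} if it has four elements and a \emph{hexad} if it has six.

For $b\in\F$ let $\bu^{(b)}$ be the random alternative with
\[
u^{(b)}_z=\epsilon\,\psi(cz)\,G_b(z)\quad(z\in Z),\qquad u^{(b)}_\infty=\epsilon',
\]
where $c\in\F$ and the signs $\epsilon,\epsilon'$ are independent and uniform. It takes at most $4q$ values. For $1\leq|C|\leq6$ we have
\begin{equation}\label{mom}
\E u^{(b)}_C=\begin{cases}G_b(C)&\text{if $C$ is a plane or a hexad,}\\0&\text{otherwise.}\end{cases}
\end{equation}
The following facts belong to the theory of these codes \citep[compare][]{HKCSS}. The Appendix includes a proof in the form we need.

\begin{lemma}\label{codes}
\textup{(a)} If $C$ is a plane and $a=z+z'$ with $z,z'\in C$, possibly equal, then $\sum_bG_b(C)\psi(ba)=0$.

\textup{(b)} If $C$ is a hexad with $\sum_{z\in C}z^3=0$, then $\sum_bG_b(C)=0$.

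\textup{(c)} There is a symmetric map $r:\F\times\F\to\F$, bijective in each argument and with $r(b,b)=0$, such that $G_b(C)=G_{b'}(C)$ whenever the plane $C$ contains two points with sum $r(b,b')$.
\end{lemma}

By Theorem~\ref{depth} the pairs of depth $d^*$ carry a weight of only $O(1/K)$. This matches the share $1/q$ of the Kerdock code in the Delsarte--Goethals code. As a consequence these pairs need not have a diagonal information matrix, because the foldovers have enough weight to correct it.

\begin{lemma}\label{repair}
Fix $\Lambda\geq1$. Let $\nu$ be a non-negative measure on $N$ pairs with total mass $1+\mu$, where $0\leq\mu\leq\Lambda$. Let $\mathbf g$ be a random sign vector with $L$ values, and let $|\lambda_b|\leq\Lambda/q$ for $b\in\F$. Suppose that the $(A,B)$ entry of $\M(\nu)-\M(\bar\xi_{d^*})-\mu\M(\bar\xi_K)$ equals
\[
(\E g_C)\sum_b\lambda_bG_b(C)
\]
if $|A|$ and $|B|$ are odd and $C=A\triangle B$ is a plane or a hexad, and that all other entries vanish. If $K$ is sufficiently large, then $N(K)=O(N+LK^3)$. The threshold and the implied constant depend only on $\Lambda$.
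\end{lemma}

For general $K$ we take the first alternative independent of the pattern, as in the generator constructions of \citet{SB}. The patterns come from a weighted block design with small support.

\begin{lemma}\label{bal}
For every even $n$ there is a random vector $\bsig\in\{-1,1\}^n$ with $O(n)$ values such that $\sum_i\sigma_i=0$, $\E\sigma_i\sigma_j=-1/(n-1)$ for $i\neq j$, and $-\bsig$ has the same distribution as $\bsig$.
\end{lemma}

\begin{theorem}\label{all}
There is an absolute constant $c_1$ such that $N(K)\leq c_1K^4$ for all $K\geq4$.
\end{theorem}

In terms of the number of parameters, this lowers the general bound from order $p^2$ to order $p^{4/3}$. If $Z$ is the whole field and $K$ is odd, we can go almost down to $p$. This is our main result.

\begin{theorem}\label{main}
There is an absolute constant $c_2$ such that, for $K=2^m+1$ with $m\geq3$ odd,
\[
K(K^2+5)/6\;<\;N(K)\;\leq\;c_2K^3\log K .
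\]
\end{theorem}

So the lower bound $N(K)\geq p$ cannot be raised by any power of $p$ for all $K$.

The saving comes from letting the index $b$ of the first alternative determine the pattern, apart from a sign and the position of one attribute. One value of $b$ would give the wrong depth and must be omitted. This leaves a small error which is not of the form required in Example~1. It is removed by further pairs, some of which enter with negative weight. Averaging over $O(\log K)$ choices of the omitted value makes all total weights non-negative, and this is the only source of the logarithm.

\section{Discussion}
For second-order interactions of $K\geq4$ binary attributes, two comparison depths give a $D$-optimal design, and only $O(K^4)$ of the pairs at these depths are needed. For $K=2^m+1$ with $m$ odd the smallest support has size $p^{1+o(1)}$. We do not know whether the logarithm in Theorem~\ref{main} can be removed, and for other $K$ a gap between $K^3$ and $K^4$ remains.

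The constructions establish orders of growth. Their constants have not been optimized, and we make no claim that they give small designs for moderate $K$. By Theorem~\ref{exact}, any exact design for $K=7$ or $K\geq9$ loses some efficiency, and Theorem~\ref{depth} supplies the benchmark for measuring that loss.

\section*{APPENDIX}

\begin{proof}[Proof of Theorem~\ref{exact}]
If $w^*$ is rational, then $\xi^*$ has rational weights. Conversely, a fully efficient exact design has the information matrix $\M(\xi^*)$, so $h_2(\xi^*)=2w^*(1-\rho_2)$ is rational. It remains to decide when $w^*$ is rational. For $K=4,6,8$ we get $w^*=2p_2/p$ from \eqref{deriv}.

Otherwise put $y=2/w^*-a_3$, $U=p_1a_1/p_2$, $V=p_3a_3/p_2$ and $D=a_1-a_3$. Setting \eqref{deriv} to zero gives $y^2-(U+V+D)y+VD=0$. So $w^*$ is rational if and only if $(U+V-D)^2+4UD$ is a rational square.

For even $K\geq10$ we have $U:V:D=6:W:6$ with $W=(K-2)(K-3)$. Since $W\geq56$ is even, the even number $W^2+144$ lies strictly between $W^2$ and $(W+2)^2$ and is not a square.

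For odd $K$ we have $U:V:D=6(K-2):(K-3)W:3(K-1)$, now with $W=(K-1)(K-2)$. The number to be tested is $T^2+72W$, where $T=(K-3)(W+3)$. For $K=5$ it is $42^2$. Let $K\geq7$, so that $W\geq30$. By parity a square would be $(T+2i)^2$ with $i\geq1$. With $k=i(K-3)$ this means
\[
(18-k)W=3k+i^2 .
\]
Here $k$ is even, so $k\leq16$ and $i\leq4$, and the right side is at most $64$. This forces $k=16$, $K=7$ and $i=4$. But then the two sides are $60$ and $64$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{codes}]
From the definition of $Q$,
\begin{equation}\label{polar}
Q(z+z')=Q(z)+Q(z')+\Tr(z)\Tr(z')+\Tr(zz').
\end{equation}
Let $C$ be a plane or a hexad. As $C$ has even size and sum zero, neither $G_b(C)$ nor $\sum_{z\in C}z^3$ changes when $C$ is translated. So we may assume $0\in C$.

Let $e_j$ be the elementary symmetric functions of $C$, and let $\zeta^2=e_2$. Expanding $Q(b\sum_{z\in C}z)=0$ by \eqref{polar} gives
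\[
G_b(C)=\psi(b\zeta)\prod_{\{z,z'\}\subset C}(-1)^{\Tr(bz)\Tr(bz')} .
\]
The product depends on $b$ only through the bits $\Tr(bz)$, $z\in C$. It is therefore a linear combination of characters $\psi(bu)$ with $u$ in the $\F_2$-span of $C$. By orthogonality of characters, (a) and (b) follow if $\zeta$ is not in this span. Recall that cubing is a bijection of $\F$, because $m$ is odd.

(a) For $C=\{0,z,z',z+z'\}$ we have $\zeta^2=z^2+zz'+z'^2$. This is not zero, since $z^3\neq z'^3$. It also differs from $z^2$, $z'^2$ and $(z+z')^2$.

(b) Suppose that $\zeta$ is in the span. Since $0\in C$ and $C$ has sum zero, $\zeta$ is an element of $C$ or a sum of three distinct elements. Hence $C+\zeta$ contains $0$ or splits into two triples with sum zero. For $C+\zeta$ we have $e_1=0$ and $e_2=\zeta^2+15\zeta^2=0$. By Newton's identity, $e_3$ is the sum of the cubes, which is zero.

If $C+\zeta$ splits, the triples are the roots of two polynomials $X^3+fX+g$ and $X^3+f'X+g'$. Then $e_2=e_3=0$ gives $f=f'$ and $g=g'$, although the triples are disjoint.

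If $C+\zeta$ contains $0$, its other five elements are the roots of $X^5+e_4X+e_5$. Let $u\neq0$ be one of them and write the other four as $u+1/Y$. Substitution gives $(u^4+e_4)Y^4+uY=1$. The left side is additive in $Y$ and vanishes for at most one $Y\neq0$. So there are at most two solutions, a contradiction.

(c) For $b\neq b'$ put $y=1/(b+b')$. Since $\Tr(by)+\Tr(b'y)=\Tr(1)=1$, exactly one $f\in\{b,b'\}$ has $\Tr(fy)=1$. Define $r=r(b,b')=fy^2$, and let $f'$ be the other element. For $C=\{0,r,z,r+z\}$, the exponent of $-1$ in $G_b(C)G_{b'}(C)$ is, by \eqref{polar},
\[
\Tr((b+b')^2rz)+\Tr(fr)\Tr(fz)+\Tr(f'r)\Tr(f'z).
\]
This vanishes, because $(b+b')^2r=f$, $\Tr(fr)=\Tr((fy)^2)=1$ and $\Tr(f'r)=\Tr(fy+(fy)^2)=0$.

Now fix $b$ and let $y$ run through $\F$, with $y=0$ standing for $b'=b$. Then $r=by^2$ if $\Tr(by)=1$, and $r=by^2+y$ if $\Tr(by)=0$. In both cases $\Tr(br)=\Tr(by)$, so the two images are disjoint. The first map is injective. The second is injective on its domain, since two different arguments with the same value would differ by $1/b$, which changes $\Tr(by)$.
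\end{proof}

\begin{proof}[Proof of Lemma~\ref{repair}]
Write $w=w^*$, so that $wq\leq60$. Choose $\mathcal A\subset\F$ with $|\mathcal A|=\lceil30\Lambda\rceil$. For $a\in\F$ let $\mathbf t^{(a)}$ have the entries $\psi(az^3)$ on $Z$ and $1$ at $\infty$. Products of vectors are taken componentwise.

Let $\nu'$ arise from $\nu$ by multiplying both alternatives by $\mathbf t^{(a)}$, with $a$ uniform on $\mathcal A$. This leaves the patterns unchanged and multiplies the entry \eqref{entry} by $\Psi(C)=|\mathcal A|^{-1}\sum_{a\in\mathcal A}t^{(a)}_C$.

For $a,b\in\F$ consider the random foldover pair with first alternative $\mathbf g\,\mathbf t^{(a)}\bu^{(b)}$, where $\mathbf g$ and $\bu^{(b)}$ are independent. Give it the mass
\[
\omega_{a,b}=\frac{\omega}{q^2}-\frac{w\lambda_b}{4|\mathcal A|}\,1_{\mathcal A}(a),\qquad \omega=1-w(1+\mu)+\frac w4\sum_b\lambda_b ,
\]
and let $\phi$ be the sum of these measures. For large $K$ we have $\omega\geq1/2$, while $w|\lambda_b|/(4|\mathcal A|)\leq1/(2q^2)$. So $\phi$ is non-negative. Its total mass is $1-w(1+\mu)$, and hence $\xi=w\nu'+\phi$ is a design.

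By Example~1 and \eqref{mom}, an off-diagonal entry of $\M(\phi)$ vanishes unless $|A|$ and $|B|$ are odd and $C$ is a plane or a hexad. For such $C$ we have $\sum_{a,b}t^{(a)}_CG_b(C)=0$. Indeed, the sum over $a$ vanishes if $\sum_{z\in C}z^3\neq0$, and otherwise the sum over $b$ vanishes by Lemma~\ref{codes}. So the entry is
\[
4(\E g_C)\sum_{a,b}\omega_{a,b}\,t^{(a)}_CG_b(C)=-w\Psi(C)(\E g_C)\sum_b\lambda_bG_b(C),
\]
which cancels the entry of $w\M(\nu')$. Adding the diagonals gives
\[
\M(\xi)=w\M(\bar\xi_{d^*})+(1-w)\M(\bar\xi_K)=\M(\xi^*).
\]
The support of $\xi$ has at most $|\mathcal A|N+4Lq^3$ pairs.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{bal}]
Call a sign vector balanced if its sum is zero. Symmetry can be obtained at the end by doubling the support. Let $T(n)$ be the least support size without symmetry; the uniform distribution on balanced vectors shows that $T(n)$ is defined. For large $n$ write $n=4k+r$ with $k$ even and $r\in\{4,6,8,10\}$. We prove $T(n)\leq2T(k)+O(n)$, which implies $T(n)=O(n)$.

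By the prime number theorem there is an odd prime $P$ with $k\leq P+1\leq6k/5$. By \citet{Pa} there is a matrix $\mathbf W$ of order $P+1$ with zero diagonal, entries $\pm1$ elsewhere, and orthogonal columns. Put
\[
\pi=\frac{r(n-r)}{16(n-1)},\qquad \beta=\frac{n-4}{4(n-1)}-\frac\pi k,\qquad \theta=\frac{\pi(P+1)}{(1-\beta)k}.
\]
Then $\pi\leq5/8$, $0<\beta<1/4$ and $\theta\leq1$. Divide the coordinates into $k$ blocks of size four and $r$ extra coordinates.

With probability $\beta$ make each block constant, with the $k$ signs drawn from a solution attaining $T(k)$, and give the extra coordinates a uniform balanced vector. Couple these two distributions through their quantile functions, and then multiply the extra coordinates by an independent uniform sign. This uses at most $2(T(k)+\binom{10}{5})$ vectors.

With probability $1-\beta$ choose a uniform row $i$ of $\mathbf W$ and a uniform balanced $\mathbf v\in\{-1,1\}^4$. Give each block $j\neq i$ the value $W_{ij}\mathbf v$. The other coordinates are chosen independently of $\mathbf v$. If $i\leq k$, then with probability $\theta$ block $i$ is constant with a uniform sign $\epsilon$, and the extra coordinates are uniform subject to having sum $-4\epsilon$. In all remaining cases the extra coordinates, and block $i$ if $i\leq k$, get independent uniform balanced vectors. This uses $O(n)$ vectors.

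All vectors obtained are balanced. In the second case different blocks are uncorrelated, because the columns of $\mathbf W$ are orthogonal. So the mixed second moments are constant on each of four classes of coordinate pairs: within a block, within the extra coordinates, between a block and the extra coordinates, and between two blocks.

The sum of a block has second moment $16(\beta+\pi/k)=4(n-4)/(n-1)$. The sum of the extra coordinates has second moment $16\pi=r(n-r)/(n-1)$. Hence the first two constants equal $-1/(n-1)$. The identity $\sum_j\E\sigma_i\sigma_j=0$, applied first to an extra coordinate and then to a block coordinate, gives the same value for the other two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{all}]
We may assume that $K$ is large, in particular $K\geq12$, so $t^*=K-2d^*\in\{1,2\}$. Take $\bsig$ from Lemma~\ref{bal}, indexed by $Z$. For even $K$ obtain $\bs$ from $\bsig$ by changing a uniformly chosen negative entry to $+1$. For odd $K$ start from $(\bsig,1)$ and interchange the entries at $\infty$ and at $\tau$, where $\tau$ is uniform on all $K$ attributes.

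In both cases $\bs$ has $O(K^2)$ values, and for $A\subseteq Z$
\[
\E s_A=\Bigl(1-\frac{t^*|A|}{K}\Bigr)\E\sigma_A+\frac{t^*}{K}\sum_{z\in A}\E\sigma_{A\setminus\{z\}} .
\]
Odd moments of $\bsig$ vanish. For $|A|=1,2,3$ we thus obtain
\[
\frac{t^*}K,\qquad-\frac{K-2t^*}{K(n-1)},\qquad-\frac{3t^*}{K(n-1)},
\]
which are $\rho_1,\rho_2,\rho_3$ at $t^*$. The same values hold if $\infty\in A$, since given $\tau$ we have $s_\tau=1$ and the other entries are a rearrangement of $\bsig$. For a hexad $C$ we get $\E s_C=(1-6t^*/K)\E\sigma_C$.

Let $\nu$ be the distribution of the pair with pattern $\bs$ and independent first alternative $\bu^{(b)}$, where $b$ is uniform on $\F$. It has $O(K^4)$ pairs, and $\M(\nu)$ has the diagonal of $\M(\bar\xi_{d^*})$. By \eqref{entry}, \eqref{mom} and Lemma~\ref{codes}(a), an off-diagonal entry vanishes unless $C$ is a hexad. In that case $|A|=|B|=3$, and the entry is
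\[
\bigl(1-2\rho_3+(1-6t^*/K)\E\sigma_C\bigr)\frac1q\sum_bG_b(C).
\]
Let $\mathbf g$ equal $(1,\dots,1)$ or $\bsig$ on $Z$, with probabilities proportional to $1-2\rho_3$ and $1-6t^*/K$, and let $g_\infty=1$. Lemma~\ref{repair} applies with $\mu=0$, $\Lambda=3$ and $L=O(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The lower bound was noted after Theorem~\ref{exact}. For the upper bound we may assume that $m$ is large. Now $K=q+1$, $Z=\F$ and $d^*=q/2$. Put
\[
\delta=\frac1{q-1},\qquad\kappa=\frac2q,\qquad\text{so that }\ \kappa(1+\delta)=2\delta .
\]
We construct a measure $\nu$ for Lemma~\ref{repair}.

\medskip\noindent\emph{Step 1: the omitted values.}
Let $J=2m$. There are distinct $b_1,\dots,b_J\in\F$ such that
\begin{equation}\label{five}
\bigl|\{i:\psi(\ell\, r(b_j,b_i))=-1\}\bigr|\geq5\qquad\text{for all $j$ and all $\ell\neq0$}.
\end{equation}
To see this, choose them independently and uniformly. By Lemma~\ref{codes}(c) each count in \eqref{five} is binomial with parameters $2m-1$ and $1/2$. The probability that \eqref{five} fails or that two values coincide is at most
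\[
2m\cdot2^m\cdot(2m)^42^{1-2m}+(2m)^22^{-m},
\]
which is less than one for large $m$.

\medskip\noindent\emph{Step 2: three distributions of indices.}
We define distributions $\Gamma_1,\Gamma_2,\Gamma_3$ of $(b,\ell)\in\F\times(\F\setminus\{0\})$. In each, $j$ is first drawn uniformly from $\{1,\dots,J\}$.
\begin{itemize}
\item[$\Gamma_1$:] $b$ is uniform on $\F\setminus\{b_j\}$, and $\ell=b+b_j$.
\item[$\Gamma_2$:] $b$ is uniform on $\F\setminus\{b_j\}$, and $\ell$ is uniform on the $q/2$ solutions of $\psi(\ell\,r(b,b_j))=-1$.
\item[$\Gamma_3$:] $b=b_j$, and $\ell$ is uniform on $\F\setminus\{0\}$.
\end{itemize}
Under all three, $\ell$ is uniform on $\F\setminus\{0\}$. For $\Gamma_2$ this holds because $r(b,b_j)$ is uniform on $\F\setminus\{0\}$.

For a plane or hexad $C$ put $\Phi=J^{-1}\sum_jG_{b_j}(C)$ and $\bar G=q^{-1}\sum_bG_b(C)$. For planes $\bar G=0$. The mean $\alpha=\E G_b(C)$ under $\Gamma_1,\Gamma_2,\Gamma_3$ is
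\begin{equation}\label{alpha}
\alpha_1=\alpha_2=(1+\delta)\bar G-\delta\Phi,\qquad\alpha_3=\Phi .
\end{equation}
If $C$ is a plane and $a$ is the sum of two distinct points of $C$, then
\begin{equation}\label{gamma}
\gamma=\E G_b(C)\psi(\ell a)=-\delta\Phi\qquad\text{under each of }\Gamma_1,\Gamma_2,\Gamma_3 .
\end{equation}
For $\Gamma_1$ this follows from Lemma~\ref{codes}(a) by removing the term $b=b_j$. Under $\Gamma_2$ the mean of $\psi(\ell a)$, given $b$ and $j$, is $-1$ if $r(b,b_j)=a$ and zero otherwise. For each $j$ exactly one $b$ has $r(b,b_j)=a$, and it satisfies $G_b(C)=G_{b_j}(C)$ by Lemma~\ref{codes}(c). For $\Gamma_3$ use $\E\psi(\ell a)=-\delta$.

\medskip\noindent\emph{Step 3: from indices to pairs.}
Draw $(b,\ell)$ from one of these distributions $\Gamma$. Put $\sigma_z=\pm\psi(\ell z)$, with one independent uniform sign for all $z$. This $\bsig$ has the properties listed in Lemma~\ref{bal}. Let $U(\Gamma)$ be the distribution of the pair with first alternative $\bu^{(b)}$ and pattern $(\bsig,1)$.

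For $\theta\in\{0,-1\}$ define $S_\theta(\Gamma)$ by modifying this pair. Choose $\tau$ uniformly among the $K$ attributes. If $\tau=\infty$, change nothing. Otherwise interchange the entries of the pattern at $\tau$ and $\infty$, and multiply $x_\tau$ by an independent sign with mean $\theta$.

As in the proof of Theorem~\ref{all}, $\M(S_\theta(\Gamma))$ has the diagonal of $\M(\bar\xi_{d^*})$. The diagonal of $\M(U(\Gamma))$ is the same for all three $\Gamma$. By \eqref{mom}, off-diagonal entries vanish unless $C$ is a plane or a hexad. The remaining entries are listed below, where the first four rows refer to planes and give the sizes of $A$ and $B$.
\begin{center}\small
\begin{tabular}{lccc}
\toprule
type&$U(\Gamma)$&$K\,S_0(\Gamma)$&$K\,(S_{-1}(\Gamma_3)-S_0(\Gamma_3))$\\
\midrule
$(2,2)$&$2(\alpha-\gamma)$&$2(K-4)(\alpha-\gamma)$&$-4(1+\delta)\Phi$\\
$(1,3)$&$2\alpha$&$2(K-4)\alpha$&$-3(1+\delta)\Phi$\\
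$(3,3)$, $A\cap B\subset\F$&$2\alpha$&$2(K-4)\alpha-2\gamma$&$-4(1+\delta)\Phi$\\
$(3,3)$, $A\cap B=\{\infty\}$&$2(\alpha-\gamma)$&$2(K-4)\alpha-2\gamma$&$-4(1+\delta)\Phi$\\
hexad&$2\alpha$&$2(K-6)\alpha$&$-6(1+\delta)\Phi$\\
\bottomrule
\end{tabular}
\end{center}

To verify the table, first condition on $b$, $\ell$ and a value $\tau\notin C$. Then $s_C=\sigma_C=1$, so \eqref{entry} becomes $2G_b(C)(1-\E s_A)$. For type $(1,3)$ and for hexads, $\E s_A=0$. In the other cases let $a$ be the sum of the two points of $A\cap C$. For type $(2,2)$ we have $s_A=\psi(\ell a)$. For type $(3,3)$ we have $\E s_A=\psi(\ell a)$ if $A\cap B=\{\tau\}$, and $\E s_A=0$ otherwise. Taking $\tau=\infty$ gives the column for $U$. Summing over $\tau\notin C$ gives the column for $S_0$, since the values $\tau\in C$ contribute nothing when $\theta=0$.

The last column is the contribution of $\tau\in C$ when $\theta=-1$. Under $\Gamma_3$ the index $b$ is independent of $\bsig$, and $x_C$ has mean $-\Phi$. By symmetry let $\tau\in A\setminus B$. If $A=\{\tau\}$, then $1-s_A=0$. Otherwise $s_A$, $s_B$ and $s_C$ are products of $|A|-1$, $|B|$ and $|C|-1$ distinct entries of $\bsig$. Two of these numbers are odd and the third is $2$. Hence $\E(1-s_A)(1-s_B)=1+\delta$, and the column follows.

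Finally, let $F$ be the distribution of $(\bx,-\bx)$, where $\bx$ is the first alternative under $S_0(\Gamma_1)$. The diagonal of $\M(F)$ is that of $\M(\bar\xi_K)$. Its off-diagonal entries are $4\alpha_1(K-|C|)/K$ for the last four types, and zero otherwise.

\medskip\noindent\emph{Step 4: the measure.}
Define
\begin{align*}
\nu={}&(1-\kappa)S_0(\Gamma_1)+\kappa S_{-1}(\Gamma_3)+\tfrac54F\\
&+\tfrac15\bigl[U(\Gamma_2)-U(\Gamma_1)\bigr]+\kappa\,\frac{K-6}{K}\bigl[U(\Gamma_2)-U(\Gamma_3)\bigr].
\end{align*}
Its total mass is $1+5/4$.

To see that $\nu\geq0$, note that the modification defining $S_0$ leaves the pair unchanged if $\sigma_\tau=1$ and the sign applied to $x_\tau$ is $+1$. Including $\tau=\infty$, any given pair is unchanged with probability $(q/4+1)/K\geq1/4$. Thus $(1-\kappa)S_0(\Gamma_1)\geq\frac15U(\Gamma_1)$ for $q\geq10$.

Next, $\Gamma_3$ gives mass $\delta/J$ to each $(b_j,\ell)$. By \eqref{five}, $\Gamma_2$ gives it mass at least $5(\delta/J)(2/q)$. Hence $\frac15U(\Gamma_2)\geq\kappa U(\Gamma_3)$, and both negative terms of $\nu$ are covered.

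The distributions $\Gamma_1$ and $\Gamma_3$ have at most $Jq$ atoms each, and under $S_\theta$ an atom yields at most $16qK$ pairs. The support of $F$ is no larger than that of $S_0(\Gamma_1)$. The distribution $\Gamma_2$ has at most $q^2$ atoms, and under $U$ an atom yields at most $8q$ pairs. So $\nu$ is supported on $O(mq^3)$ pairs.

\medskip\noindent\emph{Step 5: its information matrix.}
The diagonal of $\M(\nu)$ is that of $\M(\bar\xi_{d^*})+\frac54\M(\bar\xi_K)$. By \eqref{alpha} and \eqref{gamma}, the first bracket in $\nu$ contributes nothing to any entry. The last term of $\nu$ contributes $4\delta(K-6)(\bar G-\Phi)/K$ for each of the five types. Also
\[
(1-\kappa)\alpha_1+\kappa\alpha_3=(1-\delta)\bar G+\delta\Phi .
\]
We now add the contributions of $(1-\kappa)S_0(\Gamma_1)+\kappa S_0(\Gamma_3)$, of $\kappa(S_{-1}(\Gamma_3)-S_0(\Gamma_3))$, of the last term of $\nu$, and of $\frac54F$, in this order. The coefficient of $\delta\Phi$ in $K\,\M(\nu)_{A,B}$ is
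\begin{align*}
(2,2):&\quad4(K-4)-8-4(K-6)=0,\\
(1,3):&\quad2(K-4)-6-4(K-6)-5(K-4)=30-7K,\\
(3,3):&\quad2(K-3)-8-4(K-6)-5(K-4)=30-7K,\\
\text{hexad}:&\quad2(K-6)-12-4(K-6)-5(K-6)=30-7K .
\end{align*}
For hexads the coefficient of $\bar G$ is
\[
(K-6)\bigl(2(1-\delta)+4\delta+5(1+\delta)\bigr)=7(K-6)(1+\delta),
\]
and for planes $\bar G=0$. Thus the entries of type $(2,2)$ vanish. Since $(1+\delta)/q=\delta$, the entries of the other four types all equal $\sum_b\lambda_bG_b(C)$, where
\[
\lambda_b=\frac{\delta}{K}\Bigl(7(K-6)-\frac{7K-30}{J}\,1_{\{b_1,\dots,b_J\}}(b)\Bigr),\qquad|\lambda_b|\leq7\delta\leq\frac8q .
\]
Lemma~\ref{repair}, with $\mu=5/4$, $\Lambda=8$ and $\mathbf g=(1,\dots,1)$, gives $N(K)=O(mq^3)=O(K^3\log K)$.
\end{proof}

\end{document}
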